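\documentclass[final]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\lb}[1]{\underline{#1}}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\hull}{\Box}
\newcommand{\sq}[1]{^{\langle #1\rangle}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\imid}{mid}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\spr}{spr}

\begin{document}

\title{On the Blow-up of Repeated Interval Matrix Squaring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The scaling and squaring enclosure of an interval matrix exponential ends with a sequence of interval matrix squarings, whose overestimation can grow without bound. We ask whether this blow-up can be predicted from the data. In a fixed (large) dimension, it is proved undecidable whether the repeated squares of a rational interval matrix, computed in exact interval arithmetic, are bounded, and whether they converge. This holds even when all the real matrices in the input have spectral norm at most one, and also when each square is enclosed optimally. The result is then transferred to the exponential, for real algebraic endpoints and one fixed (large) dimension and Taylor order: it is undecidable whether the scaling and squaring enclosure of $\exp(2^L[A])$ with unit step stays bounded as $L\to\infty$, even when $[A]$ is uniformly exponentially stable. Convergence to the zero matrix is not covered by these results.
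\end{abstract}

\maketitle


\section{Introduction}

When the matrix of a linear differential equation $\mathbf{y}'=A\mathbf{y}$ is only known to lie in an interval matrix $[A]$, a verified solution at time $s$ requires an enclosure of $\exp(s[A]):=\{\exp(sA):A\in[A]\}$. Goldsztejn \cite{Goldsztejn2009} (see also \cite{GN2014}) proved that accurate enclosures are NP-hard to compute, and proposed a cheap enclosure based on scaling and squaring. One first encloses the exponential over one time step in an interval matrix $[M]$. One then doubles the time repeatedly, by computing in interval arithmetic
\begin{equation}\label{eq:squares}
	[M]\sq{0}:=[M],\qquad [M]\sq{k+1}:=[M]\sq{k}\,[M]\sq{k}.
\end{equation}
Each squaring forgets the dependencies between the entries. The sequence \eqref{eq:squares} can therefore be unbounded although the powers that it encloses are bounded. The next example shows that this may happen after an arbitrarily long period of good behavior.

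\begin{example}\label{ex:intro}
	Let $0\leq\eta\leq1/8$ and consider $[M]=[\lb{M},\ub{M}]$ with
	\[
		\lb{M}:=-\frac1{16}\begin{pmatrix}2+4\eta&6&3&3\\2&2&2&2\\2&2&2&2\\2&2&2&2\end{pmatrix},
		\qquad
		\ub{M}:=\frac14\begin{pmatrix}1&1&1&1\\1&1&1&1\\1&1&1&1\\1&1&1&1\end{pmatrix}.
	\]
	Every $M\in[M]$ has spectral norm at most $1$. If $\eta=0$, then $[M]\sq{k}$ converges to $[-\ub{M},\ub{M}]$. If $\eta>0$, the upper endpoint stays equal to $\ub{M}$ for about $\log_4(1/\eta)$ squarings, but the sequence eventually grows doubly exponentially (see Example~\ref{ex:check}).
\end{example}

One would like a criterion that tells from $[M]$ whether the squarings will blow up. Such criteria exist for the other usual way of forming powers, $[M]^{k+1}:=[M]^k[M]$. Mayer \cite{Mayer1984} characterized the convergence of these powers to zero, and Arndt and Mayer \cite{AM2004} treated convergence to other limits; see also \cite{AlefeldMayer2005} for the borderline case of the related interval iteration. Since interval matrix multiplication is not associative, these criteria do not apply to \eqref{eq:squares}. Repeated squaring was compared experimentally with a spectral method in \cite{HHR2019}. The complexity results that we know of \cite{KKMN2005,Goldsztejn2009,HH2020} concern the optimal enclosure of a fixed power or of the exponential, and their lower bounds are NP-hardness results.

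We prove that no computable criterion exists for \eqref{eq:squares}. By Theorem~\ref{thm:squares} in Section~\ref{s:undecidable}, boundedness and convergence of \eqref{eq:squares} are undecidable for rational interval matrices of a fixed dimension. All the real matrices in our instances have spectral norm at most $1$, so the blow-up is due to interval arithmetic alone. Theorem~\ref{thm:exp} in Section~\ref{s:exp} gives the corresponding result for the enclosure of \cite{Goldsztejn2009}, Horner scheme and remainder term included. There the dimension, the order and the time step are fixed, the horizon tends to infinity, and the endpoints of $[A]$ are real algebraic numbers. Section~\ref{s:scope} states what these theorems leave open.

The closest undecidability results are those of Blondel and Tsitsiklis \cite{BT2000} on the boundedness of all products of two matrices, and those on saturated linear systems \cite{SS1995,BBKT2001}. From the latter we take the standard idea of simulating a machine by saturated gates. Two further difficulties arise here. First, \eqref{eq:squares} has no fixed coefficients in which to store a program, so the program has to reproduce itself when it is squared. Second, interval multiplication is inclusion monotone. Subtraction can be simulated in a monotone system by means of a common offset, as in the study of value iteration by Balaji et al.\ \cite{BKNPS2019}. But then every test made by the machine moves the offset, and blow-up depends on the exact limit of this offset. We therefore use a machine that knows when its next test will succeed and compensates for it in advance.


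\section{Interval Analysis}\label{s:IA}

\subsection{Intervals and interval matrices}

We use the notation of \cite{Goldsztejn2009}. Interval operations return the exact range, with no rounding, and $([A][B])_{ij}:=\sum_l[a_{il}][b_{lj}]$. The midpoint, the radius, the magnitude and the interval hull are written $\imid$, $\rad$, $|\cdot|$ and $\hull$. Inequalities between matrices, or between a matrix and a number, are entrywise. The matrix $E$ and the vector $\one$ have all their entries equal to $1$. We write $\|\cdot\|$ for the maximum row sum norm, with $\|[A]\|:=\|\,|[A]|\,\|$, and $\|\cdot\|_2$ and $\spr$ for the spectral norm and the spectral radius. Finally, $x^+:=\max\{x,0\}$ and $\sat x:=\max\{-1,\min\{x,1\}\}$; the latter is applied to vectors coordinatewise.

\begin{definition}
	The squares of $[M]$ \emph{blow up} if there is a $\theta>1$ such that $\|[M]\sq{k}\|\geq\theta^{2^k}$ for all large $k$.
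\end{definition}

\subsection{The scaling and squaring enclosure}

Let $\|[A]\|<K+2$. The Horner enclosure of $\exp([A])$ defined in \cite{Goldsztejn2009} is
\begin{equation}\label{eq:Horner}
	[\mathcal{H}]([A],K):=[H_1]+\rho(\|[A]\|,K)\,[-E,E],
\end{equation}
where
\[
	[H_{K+1}]:=I,\qquad [H_j]:=I+\frac{[A]}{j}\,[H_{j+1}],\qquad
	\rho(x,K):=\frac{x^{K+1}}{(K+1)!\,\bigl(1-\frac{x}{K+2}\bigr)}.
\]
The scaling and squaring enclosure is $[\mathcal{S}]([A],L,K):=[\mathcal{H}]([A]/2^L,K)\sq{L}$. With unit time step and horizon $2^L$ it reads
\begin{equation}\label{eq:S}
	\exp(2^L[A])\subseteq[\mathcal{S}](2^L[A],L,K)=[\mathcal{H}]([A],K)\sq{L}.
\end{equation}

\subsection{Overestimation in repeated squaring}\label{ss:trigger}

A \emph{weighted set} is a finite set $V$ with positive rational weights $\pi_i$ of sum $1$. For $y\in\R^{V\times V}$ define
\begin{equation}\label{eq:Phi}
	\Phi(y)_{ij}:=\sum_{l\in V}\pi_l\max\{y_{il},y_{lj}\}.
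\end{equation}
The weights in $\Phi(y)$ are always those of the index set of $y$. The map $\Phi$ preserves scalar lower and upper bounds, and $\Phi(aE+by)=aE+b\,\Phi(y)$ for $a\in\R$ and $b\geq0$.

Let $n$ be a common denominator of the weights. A matrix indexed by $V$ becomes an $n\times n$ matrix when each index $i$ is repeated $n\pi_i$ times. With this convention, we put
\[
	[\mathcal{M}](y):=\tfrac1n\,[-E-y,\,E]\qquad(y\geq-1).
\]
We call $y$ \emph{admissible} if $(1+y_{il})(1+y_{lj})\leq1$ for all $i,l,j$.

\begin{lemma}\label{lem:square}
	Let $y\geq-1$. If $y$ is admissible, then $[\mathcal{M}](y)\sq{1}=[\mathcal{M}](\Phi(y))$. Otherwise the squares of $[\mathcal{M}](y)$ blow up.
\end{lemma}
\begin{proof}
	For $a,b\geq0$ we have $[-a,1]\,[-b,1]=[-\max\{a,b\},\max\{1,ab\}]$. The entries of the square are therefore
	\[
		\frac1n\Bigl[-1-\Phi(y)_{ij},\ \sum_l\pi_l\max\{1,(1+y_{il})(1+y_{lj})\}\Bigr].
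	\]
	This proves the first claim. If $y$ is not admissible, the upper endpoint $Z$ of the square satisfies $Z\geq E/n$ and $Z\neq E/n$. Then $\spr Z>1$ by the Perron--Frobenius theorem, and $Z^{2^k}\in[\mathcal{M}](y)\sq{k+1}$ for all $k$.
\end{proof}

The next construction turns the limit behavior of $\Phi^k(y)$ into convergence or blow-up. Let $V_1$ be a weighted set, let $y\in\R^{V_1\times V_1}$ satisfy $|y|\leq1$, and let $0<t\leq1/2$. Divide the weights of $V_1$ by $4$, and add two indices $\mathsf b$ and $\mathsf c$ of weights $1/4$ and $1/2$. In the block order $V_1,\mathsf b,\mathsf c$, define
\begin{equation}\label{eq:Y}
	Y(y,t):=\begin{pmatrix}-tE+\frac12t^2y&t&-t/2\\-t&-t&-t\\-t&-t&-t\end{pmatrix},
\end{equation}
where a number stands for a constant block. Note that $|Y(y,t)|\leq2t\leq1$.

\begin{lemma}\label{lem:trigger}
	The interval matrix $[M]:=[\mathcal{M}](Y(y,t))$ has the following properties.
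	\begin{itemize}
		\item[(a)] If $\Phi^k(y)\leq4^{-k}$ for all $k\geq0$, then $[M]\sq{k}\to\frac1n[-E,E]$, and $\|[M]\sq{k}\|\leq1+t$ for all $k$.
		\item[(b)] If a diagonal entry of $\Phi^k(y)$ has a positive limit, then the squares of $[M]$ blow up.
		\item[(c)] Every $M\in[M]$ satisfies $\|M\|_2\leq1$.
	\end{itemize}
\end{lemma}
\begin{proof}
	Put $Y_k:=\Phi^k(Y(y,t))\geq-1$ and $t_k:=4^{-k}t$. We first show by induction that
	\begin{equation}\label{eq:Yk}
		Y_k=\begin{pmatrix}-t_kE+\frac12t\,t_k\Phi^k(y)&t_k&-t_k/2\\ \leq-t_k&\leq-t_k&\leq-t_k\\ \leq-t_k&\leq-t_k/2&\leq-t_k/2\end{pmatrix}.
	\end{equation}
	This holds for $k=0$. Assume it for $k$. The entries of the upper left block then lie in $[-\frac54t_k,-\frac34t_k]$. In a row $i\in V_1$, the indices $l=\mathsf b,\mathsf c$ contribute $\frac14t_k-\frac14t_k=0$ to \eqref{eq:Phi}, and the indices $l\in V_1$ give the first block row of \eqref{eq:Yk} for $k+1$. The new entries of row $\mathsf b$ are at most $(\frac14-\frac14-\frac14)t_k=-t_{k+1}$. Those of row $\mathsf c$ are at most $(\frac14-\frac18-\frac14)t_k=-t_{k+1}/2$. For $j\in V_1$, row $\mathsf c$ and column $j$ of $Y_k$ are at most $-t_k/2$, so the new entry $(\mathsf c,j)$ is at most $-t_k/2\leq-t_{k+1}$. This proves \eqref{eq:Yk}.

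	(a) The only positive entries of $Y_k$ are the entries $(i,\mathsf b)$ with $i\in V_1$. In the admissibility condition they are paired with entries of row $\mathsf b$ or of a column in $V_1$. These are at most $-t_k+t_k^2/2$, and $(1+t_k)(1-t_k+t_k^2/2)\leq1$. So every $Y_k$ is admissible, and $[M]\sq{k}=[\mathcal{M}](Y_k)$ by Lemma~\ref{lem:square}. We have $Y_k\leq t_k$, and the least entry $m_k$ of $Y_k$ satisfies $m_{k+1}\geq-\frac5{16}t_k+\frac34m_k$. Hence $Y_k\to0$.

	(b) If $\Phi^k(y)_{ii}$ has a positive limit, then for large $k$
	\[
		\bigl(1+(Y_k)_{ii}\bigr)\bigl(1+(Y_k)_{i\mathsf b}\bigr)=1+\tfrac12t\,t_k(1+t_k)\,\Phi^k(y)_{ii}-t_k^2>1.
	\]
	Let $k$ be the first index for which $Y_k$ is not admissible. By Lemma~\ref{lem:square}, $[M]\sq{k}=[\mathcal{M}](Y_k)$, and its squares blow up.

	(c) Regard $Y:=Y_0$ as an $n\times n$ matrix. Take Euclidean unit vectors $v,w$ with $v^TMw=\|M\|_2$, and give zero coordinates the sign $+$. Let $\chi_{ij}$ be $1$ if $v_i$ and $w_j$ have opposite signs, and $0$ otherwise. Then $v_im_{ij}w_j\leq\frac1n|v_i||w_j|(1+\chi_{ij}Y_{ij})$, and the Cauchy--Schwarz inequality gives
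	\[
		\|M\|_2^2\leq1+\frac1{n^2}\sum_{i,j}\chi_{ij}D_{ij},\qquad D_{ij}:=2Y_{ij}+Y_{ij}^2.
	\]
	Let $J$ be the smaller of the two sign classes of $w$. For each $i$, the set $\{j:\chi_{ij}=1\}$ is $J$ or its complement. In the $n/4$ rows that come from $V_1$ we have $|D_{ij}|\leq\frac52t$. Since $D_{ij}$ increases with $Y_{ij}$ and the upper left block of $Y$ is at most $-\frac34t$, the mean of such a row of $D$ is at most $-\frac38t+\frac{33}{64}t^2\leq0$. Each of these rows thus contributes at most $\frac52t|J|$ to the sum. In the other $3n/4$ rows $D_{ij}\leq-\frac32t$, so each of them contributes at most $-\frac32t|J|$. The sum is therefore not positive.
\end{proof}

\begin{example}\label{ex:check}
	Example~\ref{ex:intro} is the case $|V_1|=1$, $y=8\eta$, $t=1/2$, $n=4$. By \eqref{eq:Yk}, the matrix $Y_k$ is admissible exactly when $4^{k+1}\eta\leq1-2\eta$.
\end{example}


\section{Undecidability of the Blow-up of Repeated Squaring}\label{s:undecidable}

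We now replace the number $y$ of Example~\ref{ex:check} by a matrix on which $\Phi$ performs a computation. The reduction starts from the following classical result.

\begin{theorem}[Conway \cite{Conway1972}]\label{thm:Conway}
	There are a positive integer $p$ and positive rationals $a_1,\dots,a_p$ such that the map $g$, defined by $g(N):=a_iN$ for $N\equiv i\pmod p$, sends positive integers to positive integers, and such that the set
	\[
		\cZ:=\{N\geq1:\ g^r(N)=1\text{ for some }r\geq0\}
	\]
	is undecidable.
\end{theorem}

We fix this $g$. Note that $pa_i=g(i+p)-g(i)$ is a positive integer. Throughout the section, $\lambda\in(0,1/2)$ is a rational parameter, to be fixed in Subsection~\ref{ss:program}, and $\gamma:=\lambda/4$.

\subsection{A machine that pays for its tests in advance}\label{ss:machine}

The machine has the control states $\mathsf C_{-1},\mathsf C_0,\dots,\mathsf C_{p+1}$ and $\mathsf L_1,\dots,\mathsf L_{p+1}$. Its real registers are $d$, $P$, $P'$, and $Q_{\beta,i}$ for $\beta\in\{1/2,\lambda,\gamma\}$ and $1\leq i\leq p$. Its only test is the bit $f$, which is $1$ if $d=1$ and $0$ otherwise.

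For $N\geq1$ and $h\in\{0,1\}$, let $v:=(4\lambda^N-\gamma^N+h)/3$, so that $\lambda^N\leq v\leq1$. The configuration $\Sigma(N,h)$ has the control state $\mathsf C_{-1}$ and the registers
\begin{equation}\label{eq:start}
	d=2^{-N-1},\qquad P=\lambda(v-\lambda^N),\qquad P'=-v,\qquad Q_{\beta,i}=\beta^{g(i)}.
\end{equation}
These values are affine functions of the three numbers $\beta^N$. One step of the machine is as follows.
\begin{itemize}
	\item In state $\mathsf C_i$, replace $(d,P,P')$ by $(2d-2f,P',0)$. If $i=p+1$, also multiply every $Q_{\beta,i'}$ by $\beta^{pa_{i'}}$. Go to $\mathsf L_i$ if $f=1$ and $i\geq1$. Otherwise go to $\mathsf C_{i+1}$, where $\mathsf C_{p+2}$ means $\mathsf C_2$.
	\item In state $\mathsf L_i$, go to $\mathsf C_{-1}$ and set the registers by \eqref{eq:start}, using the current content of $Q_{\beta,i}$ in place of $\beta^N$. Here $Q_{\beta,p+1}$ means $Q_{\beta,1}$, and $h=1$ exactly when $i=1$.
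\end{itemize}
The \emph{run on input $N$} starts from $\Sigma(N,0)$ at time $0$ and never stops. We write $f_k$ and $P_k$ for the values of $f$ and $P$ at time $k$.

\begin{lemma}\label{lem:machine}
	In the run on input $N$, all registers stay in $[-1,1]$, and $d\in[0,1/2]\cup\{1\}$. There are numbers $U_k\in[-1,1]$ with $U_0=0$ such that
	\begin{equation}\label{eq:U}
		\lambda U_{k+1}-U_k=f_k+P_k\qquad(k\geq0),
	\end{equation}
	and such that $\sum_k\gamma^kU_k$ is zero if $N\notin\cZ$ and positive if $N\in\cZ$.
\end{lemma}
\begin{proof}
	Start from any $\Sigma(N,h)$ and number the successive configurations $j=-1,0,\dots,N+1$. We call them a round. For $j\leq N$ we have $d=2^{j-N}$, and $d=0$ for $j=N+1$. So $f=1$ exactly at $j=N$. The control state is $\mathsf C_j$ for $j\leq1$. For $2\leq j\leq N$ it is the state $\mathsf C_i$ with $2\leq i\leq p+1$ and $i\equiv j\pmod p$.

	Write $N=i+pr$ with $1\leq i\leq p$. The state $\mathsf C_{p+1}$ occurs $r$ times in the round. Hence the registers read at $j=N+1$ contain $Q_{\beta,i}=\beta^{g(i)+rpa_i}=\beta^{g(N)}$, and the state at that time is $\mathsf L_1$ exactly when $N=1$. The next round thus starts from $\Sigma(g(N),h')$, where $h'=1$ exactly when $N=1$. The bounds on the registers follow.

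	Within a round, put $U:=0$ for $j=-1$ and $j=N+1$, put $U:=v-\lambda^N$ for $j=0$, and put $U:=-\lambda^{N-j}$ for $1\leq j\leq N$. The left side of \eqref{eq:U} is then $\lambda(v-\lambda^N)$ at $j=-1$, it is $-v$ at $j=0$, it is $1$ at $j=N$, and it is $0$ elsewhere. These are the values of $f+P$. Finally, the sum of $\gamma^jU$ over the round is
	\[
		v-\sum_{j=0}^N\gamma^j\lambda^{N-j}=v-\frac{4\lambda^N-\gamma^N}{3}=\frac h3,
	\]
	and a round with $h=1$ occurs exactly when the input belongs to $\cZ$.
\end{proof}

\subsection{Saturated linear form}\label{ss:network}

We next write the machine as a saturated linear system whose matrix is a projection, and we control the total amount by which its coordinates are saturated. A \emph{sign vector} is a vector with entries $\pm1$. Vectors $\xi\in\R^m$ have the coordinates $\xi(0),\dots,\xi(m-1)$.

\begin{lemma}\label{lem:network}
	There are an integer $m$, rationals $B\geq2$ and $C$, and a subspace $\mathcal V\subseteq\R^m$ spanned by sign vectors, all independent of $\lambda$ and $N$, and there is a rational projection $\Pi$ of $\R^m$ onto $\mathcal V$, independent of $N$ and bounded uniformly in $\lambda$, with the following property. From $N$ one can compute a rational vector $\xi_0$ such that the sequence $\xi_{k+1}:=\Pi\sat\xi_k$ satisfies, for all $k$,
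	\begin{itemize}
		\item[(1)] $\xi_k(0)=0$, and $|\xi_k(\nu)|\in[0,\frac12]\cup[\frac32,B]$ for all $\nu$;
		\item[(2)] $\sum_\nu(|\xi_k(\nu)|-1)^+=C+4(\lambda U_{k+1}-U_k)$.
	\end{itemize}
\end{lemma}
\begin{proof}
	Describe a configuration of a run by its registers and by the indicators $e_q\in\{0,1\}$ of the control states $q$. For every state $q$ and every register $r$, consider the following affine functions of the configuration, which we call gates:
	\[
		z_0:=0,\quad z_1:=2,\quad z_q:=\frac{e_q}2,\quad z_{q,r}:=\frac r2+2(1-e_q),\quad z'_q:=8(d+e_q)-14.
	\]
	By Lemma~\ref{lem:machine}, we have $|z_{q,r}|\leq\frac12$ if $e_q=1$ and $z_{q,r}\geq\frac32$ otherwise. Likewise $z'_q=2$ if $e_qf=1$ and $z'_q\leq-2$ otherwise. Hence
	\begin{equation}\label{eq:decode}
	\begin{aligned}
		1&=\sat z_1,& e_q&=2\sat z_q,\\
		e_qr&=2(\sat z_{q,r}-1+e_q),& e_qf&=\tfrac12(1+\sat z'_q).
	\end{aligned}
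	\end{equation}
	Moreover,
	\[
		(|z_{q,r}|-1)^+=(1-e_q)\bigl(1+\tfrac r2\bigr),\qquad (|z'_q|-1)^+=-z'_q-1+4e_qf.
	\]
	Since $\sum_qe_q=1$, the sum of $(|z|-1)^+-z$ over all these gates $z$ equals $4f+\ell$, where $\ell$ is a rational affine function of the configuration that does not depend on $\lambda$.

	Add one more gate $z_*:=\ell/2-2P-C_0$, with an integer $C_0$ so large that $z_*\leq-2$ whenever the registers lie in $[-1,1]$. It contributes $-2z_*-1$ to the above sum, which becomes $4(f+P)+2C_0-1$. From now on let $z\in\R^G$ be the vector of all $G$ gates. Choose an integer $H$ such that $H\one-z\geq2$ whenever the registers lie in $[-1,1]$. Put $m:=2G$ and
	\[
		\xi:=(z,\ H\one-z),
	\]
	and let $\xi_k$ be the value of $\xi$ at time $k$. Then (1) holds for a suitable $B$. By \eqref{eq:U}, (2) holds with $C:=2C_0-1+G(H-1)$.

	It remains to construct $\Pi$. The next configuration is a linear function of the quantities \eqref{eq:decode}. So the next gate vector is $T\sat z$, for a matrix $T$ whose entries are rational polynomials in $\lambda$. Define the following subspaces of $\R^G\times\R^G$:
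	\[
		\mathcal V:=\{(x,x'):x+x'\in\R\one\},\qquad
		\mathcal U:=\{(x,s\one):s\in\R,\ x_0=0,\ x_1=s\}.
	\]
	The space $\mathcal V$ is spanned by $(\one,\one)$ and the sign vectors of the form $(x,-x)$. If $(x,s\one)\in\mathcal U\cap\mathcal V$, then $x$ is constant, so $x=0$ and $s=0$. The dimensions are $G+1$ and $G-1$, hence $\R^m=\mathcal V\oplus\mathcal U$. Let $\Pi$ be the identity on $\mathcal V$, and let
	\[
		\Pi(x,s\one):=(Tx,\ Hs\one-Tx)\in\mathcal V\qquad\text{for }(x,s\one)\in\mathcal U.
	\]
	This is a rational projection onto $\mathcal V$, bounded uniformly in $\lambda$. Since $\sat\xi=(\sat z,\one)\in\mathcal U$, we have $\Pi\sat\xi_k=\xi_{k+1}$.
\end{proof}

\subsection{A matrix that reproduces itself}\label{ss:program}

Fix a rational $\epsilon>0$ with $m\epsilon<1$ and $\epsilon(4+2|C|)\leq\frac12$. Put $\omega_\nu:=\epsilon$ for $\nu\neq0$ and $\omega_0:=1-(m-1)\epsilon$. By Lemma~\ref{lem:network}, the numbers
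\begin{equation}\label{eq:udef}
	u_k:=\epsilon\Bigl(4U_k-\frac{C}{1-\lambda}\Bigr)
\end{equation}
satisfy
\begin{equation}\label{eq:u}
	|u_k|\leq\tfrac12,\qquad \lambda u_{k+1}=u_k+\sum_\nu\omega_\nu(|\xi_k(\nu)|-1)^+.
\end{equation}

Let $\mathcal W$ be the set of the sign vectors in $\mathcal V$. Since $\mathcal W=-\mathcal W$ spans $\mathcal V$, the rational affine map $\mu\mapsto\sum_w\mu(w)w$ sends $\{\mu\in\R^{\mathcal W}:\sum_w\mu(w)=1\}$ onto $\mathcal V$, and it sends the uniform distribution to $0$. Every small enough rational vector of $\mathcal V$ is thus the mean of a positive rational distribution on $\mathcal W$. As $\Pi$ is bounded uniformly in $\lambda$, we can now fix $\lambda$ so small that there are positive rational distributions $\mu_\nu$ on $\mathcal W$ with
\begin{equation}\label{eq:mean}
	\sum_{w\in\mathcal W}\mu_\nu(w)\,w(\nu')=-\frac{\lambda}{\omega_\nu}\,\Pi_{\nu'\nu}\qquad\text{for all }\nu,\nu'.
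\end{equation}

Let $V_0$ be the set of the triples $(\nu,s,w)$ with $0\leq\nu<m$, $s=\pm1$ and $w\in\mathcal W$, with the weights $\pi^0_{(\nu,s,w)}:=\frac12\omega_\nu\,\mu_\nu(sw)$. To $\xi\in\R^m$ we associate the vector $\hat\xi\in\R^{V_0}$ given by $\hat\xi_{(\nu,s,w)}:=s\,\xi(\nu)$. Its weighted mean is $0$. Let $W$ be the $V_0\times V_0$ matrix whose row $(\nu,s,w)$ is $\hat w$. The next lemma shows that $W$ executes one step of the saturated system.

\begin{lemma}\label{lem:step}
	Let $u\in\R$ and $\xi\in\R^m$ satisfy $\bigl||\xi(\nu)|-1\bigr|\geq|u|$ for all $\nu$, and put $\zeta:=\Pi\sat\xi$. Then, for all $j\in V_0$,
	\[
		\sum_{l\in V_0}\pi^0_l\max\{u+\hat\xi_l,W_{lj}\}
		=\frac12\Bigl(1+u+\sum_\nu\omega_\nu(|\xi(\nu)|-1)^+\Bigr)+\frac\lambda2\,\hat\zeta_j.
	\]
\end{lemma}
\begin{proof}
	Put $\psi(x):=\frac12(\max\{x,1\}+\max\{x,-1\})$. Since $W_{lj}=\pm1$,
	\[
		\max\{x,W_{lj}\}=\psi(x)+\tfrac12W_{lj}(1-\sat x).
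	\]
	Let $a:=\xi(\nu)$. By hypothesis, either both numbers $u\pm a$ lie in $[-1,1]$, or one is at least $1$ and the other at most $-1$. In both cases
	\[
		\frac12\sum_{s=\pm1}\psi(u+sa)=\frac{1+u+(|a|-1)^+}{2},\qquad
		\frac12\sum_{s=\pm1}s\,\sat(u+sa)=\sat a.
	\]
	The first identity shows that the terms in $\psi$ add up to the first summand of the claim. For $j=(\nu',s',w')$ and $l=(\nu,s,w)$ we have $W_{lj}=s'w(\nu')$. Summing over $w$ by \eqref{eq:mean} and using the second identity, we find that the other terms add up to
	\[
		\frac{s'}2\sum_{\nu,s}\frac{\omega_\nu}{2}\Bigl(-\frac{s\lambda}{\omega_\nu}\Pi_{\nu'\nu}\Bigr)\bigl(1-\sat(u+s\xi(\nu))\bigr)
		=\frac{\lambda s'}2\sum_\nu\Pi_{\nu'\nu}\sat\xi(\nu)=\frac\lambda2\,\hat\zeta_j.\qedhere
	\]
\end{proof}

The vectors of $\mathcal W$ are fixed points of $\xi\mapsto\Pi\sat\xi$, so $W$ also reproduces its own rows. We now add two rows that carry the configuration.

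\begin{lemma}\label{lem:limit}
	There are a weighted set $V_1$ and an algorithm that computes from $N$ a rational matrix $y_N\in\R^{V_1\times V_1}$ with $|y_N|\leq1$ and the following properties. If $N\notin\cZ$, then $\Phi^k(y_N)\leq4^{-k}$ for all $k\geq0$. If $N\in\cZ$, then a diagonal entry of $\Phi^k(y_N)$ has a positive limit.
\end{lemma}
\begin{proof}
	Let $V_1:=V_0\cup\{+,-\}$, with the weights $\pi^0/2$ on $V_0$ and the weight $1/4$ on each new index. Say that $x\in\R^{V_1\times V_1}$ has \emph{type $k$} if, in the block order $V_0,+,-$,
	\[
		x=\begin{pmatrix}W&*&*\\u_k+\hat\xi_k&*&*\\u_k-\hat\xi_k&*&*\end{pmatrix},
	\]
	where all entries marked $*$ are at most $-B-1$. The other entries lie in $[-B-1,B+1]$. We claim that if $x$ has type $k$, then
	\begin{equation}\label{eq:type}
		\Phi(x)=\bigl(\tfrac14+\tfrac12u_k\bigr)E+\gamma x'\qquad\text{with $x'$ of type $k+1$}.
	\end{equation}

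	Consider first a column $j\in V_0$. The indices $l=\pm$ contribute $\frac14(x_{+j}+x_{-j})=\frac12u_k$ to $\Phi(x)_{ij}$. The indices $l\in V_0$ contribute one half of the sum in Lemma~\ref{lem:step}. For $i=(\nu,s,w)$ we apply that lemma with $u=0$ and $\xi=w$, and obtain $\frac14+\gamma W_{ij}$. For $i=\pm$ we apply it with $u=u_k$ and $\xi=\pm\xi_k$, which is allowed by Lemma~\ref{lem:network}(1) and \eqref{eq:u}. By \eqref{eq:u} we obtain $\frac14+\gamma\bigl(u_{k+1}\pm(\hat\xi_{k+1})_j\bigr)$.

	Consider next a column $j=\pm$. The indices $l\in V_0$ contribute $\frac12\sum_l\pi^0_lx_{il}$, which is $0$ or $\frac12u_k$, hence at most $\frac14+\frac12u_k$. The indices $l=\pm$ contribute at most $-\frac12(B+1)\leq-\gamma(B+1)$. This proves \eqref{eq:type}.

	Let $x_0$ be the matrix of type $0$ whose entries $*$ equal $-B-1$. It is rational and computable from $N$, because $\xi_0$ is and $U_0=0$. Put
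	\[
		\phi_0:=-\frac{\frac14+\frac12u_0}{1-\gamma}\in[-1,0],\qquad
		\phi_{k+1}:=\phi_k+\gamma^k\bigl(\tfrac14+\tfrac12u_k\bigr),
	\]
	and $y_N:=(\phi_0E+x_0)/(B+2)$. Then $|y_N|\leq1$, and \eqref{eq:type} gives
	\[
		\Phi^k(y_N)=\frac{\phi_kE+\gamma^kx_k}{B+2}\qquad\text{with $x_k$ of type $k$}.
	\]
	The sequence $\phi_k$ is nondecreasing, and by \eqref{eq:udef} its limit is $2\epsilon\sum_k\gamma^kU_k$. We conclude with Lemma~\ref{lem:machine}. If $N\notin\cZ$, then $\phi_k\leq0$, so $\Phi^k(y_N)\leq\gamma^k\leq4^{-k}$. If $N\in\cZ$, all entries of $\Phi^k(y_N)$ in $V_0\times V_0$ have a positive limit.
\end{proof}

\subsection{The reduction}

Apply the construction \eqref{eq:Y} to the weighted set $V_1$ of Lemma~\ref{lem:limit}, and let $n_0$ be a common denominator of the resulting weights. It does not depend on $N$. For every multiple $n$ of $n_0$ and every real $t\in(0,1/2]$, we obtain the $n\times n$ interval matrix
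\begin{equation}\label{eq:MN}
	[M_{N,t}]:=[\mathcal{M}](Y(y_N,t)).
\end{equation}

\begin{theorem}\label{thm:squares}
	Every $M\in[M_{N,t}]$ satisfies $\|M\|_2\leq1$. The squares of $[M_{N,t}]$ converge to $\frac1n[-E,E]$ if $N\notin\cZ$, and they blow up if $N\in\cZ$. Consequently, for $n_0\times n_0$ interval matrices $[M]$ with rational endpoints, both the boundedness and the convergence of $[M]\sq{k}$ are undecidable, even under the promise that $\|M\|_2\leq1$ for all $M\in[M]$.
\end{theorem}
\begin{proof}
	The first two claims follow from Lemmas~\ref{lem:trigger} and~\ref{lem:limit}. For $n=n_0$ and a fixed rational $t$, the matrix $[M_{N,t}]$ is rational and computable from $N$. Theorem~\ref{thm:Conway} gives the last claim.
\end{proof}

Since $t$ is arbitrary, the instances can be taken in any neighborhood of the single interval matrix $\frac1{n_0}[-E,E]$. One may hope to avoid the difficulty by using the optimal square $\hull\{M^2:M\in[M]\}$, which is computable in polynomial time \cite{KKMN2005}, or by watching the squares for long enough. Neither helps.

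\begin{corollary}
	(a) In dimension $3n_0$, the undecidability statement of Theorem~\ref{thm:squares} also holds for the iteration of $[M]\mapsto\hull\{M^2:M\in[M]\}$.

	(b) No total computable function of a rational $n_0\times n_0$ interval matrix $[M]$ bounds the first $k$ with $\|[M]\sq{k}\|>2$ for all $[M]$ whose squares blow up.
\end{corollary}
\begin{proof}
	(a) Let $S$ be a cyclic $3\times3$ permutation matrix. The members of $S\otimes[M_{N,t}]$ have spectral norm at most $1$, and $(S\otimes[M_{N,t}])\sq{k}=S^{2^k}\otimes[M_{N,t}]\sq{k}$ has a zero diagonal for all $k$. When the diagonal is zero, no variable occurs twice in an entry of $M^2$. So at every step the interval square equals the hull.

	(b) If $N\notin\cZ$, then $\|[M_{N,t}]\sq{k}\|\leq3/2$ for all $k$, by Lemma~\ref{lem:trigger}(a). A computable bound would therefore decide $\cZ$.
\end{proof}


\section{Undecidability of the Blow-up of Scaling and Squaring}\label{s:exp}

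In view of \eqref{eq:S}, it remains to realize a matrix \eqref{eq:MN} as a Horner enclosure. We look for $[A]$ near $-\alpha I$, where $-\alpha$ is a real root of the Taylor polynomial $T_K(x):=\sum_{j=0}^Kx^j/j!$. In this section the constants in $O(\cdot)$ are absolute. For $n\times n$ matrices we use the norm $\|X\|_*:=n\max_{ij}|x_{ij}|$, which is submultiplicative and satisfies $\|X\|\leq\|X\|_*$.

\subsection{The Horner scheme near a root}

Let $K$ be odd and $0<x\leq K/3$. The alternating series for $e^{-x}-T_K(-x)$ shows that this difference lies between $\frac23$ and $1$ times $x^{K+1}/(K+1)!$. Since $e/4<e^{-1/4}$ and $e/3>e^{-1/3}$, Stirling's formula gives $T_K(-K/4)>0>T_K(-K/3)$ for large odd $K$. For such $K$ we fix $\alpha\in(K/4,K/3)$ with $T_K(-\alpha)=0$, and we put
\begin{equation}\label{eq:kappa}
	\kappa:=\frac{\alpha^{K+1}}{K!}\leq K\Bigl(\frac e3\Bigr)^K.
\end{equation}

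\begin{lemma}\label{lem:Horner}
	There is a $\kappa'\geq1$, depending only on $K$, with the following property. Let $[X]$ have the midpoint $X$ and the radius $R$, and assume $\delta:=\|X\|_*+\|R\|_*\leq1/K$. Then, for $[A]:=\alpha(-I+[X])$, the matrix $[H_1]$ of \eqref{eq:Horner} satisfies
	\begin{align*}
		\|\imid[H_1]-\kappa X\|_*&=O\bigl(K\kappa\|X\|_*^2+K\kappa'\|R\|_*^2\bigr),\\
		\|\rad[H_1]-\kappa'R\|_*&=O\bigl(K\kappa'\delta\|R\|_*\bigr).
	\end{align*}
\end{lemma}
\begin{proof}
	Put $\tau_j:=\alpha^j/j!$ and $[G_j]:=\tau_j[H_{j+1}]$ for $0\leq j\leq K$. Then
	\[
		[G_K]=\tau_KI,\qquad [G_j]=\tau_jI+(-I+[X])\,[G_{j+1}],\qquad [G_0]=[H_1].
	\]
	Let $\sigma_K:=\tau_K$ and $\sigma_j:=\tau_j-\sigma_{j+1}$. Then $\sigma_0=T_K(-\alpha)=0$ and $\sigma_1=1$. We take $\kappa':=\sum_{j=1}^K|\sigma_j|$.

	Write $\sigma_jI+F_j$ and $R_j$ for the midpoint and the radius of $[G_j]$, so that $F_K=R_K=0$. If two intervals have the midpoints $a,a'$ and the radii $r,r'$, then the endpoints of their product differ by at most $rr'$ from $aa'\pm(|a|r'+r|a'|)$. Hence
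	\begin{align}
		F_j&=(X-I)F_{j+1}+\sigma_{j+1}X+\Theta_j,\label{eq:F}\\
		R_j&=|X-I|\,R_{j+1}+R\,|\sigma_{j+1}I+F_{j+1}|+\Theta'_j,\notag
	\end{align}
	with $|\Theta_j|,|\Theta'_j|\leq RR_{j+1}$. The second line gives
	\begin{equation}\label{eq:R}
		\bigl\|R_j-R_{j+1}-|\sigma_{j+1}|R\bigr\|_*\leq\delta\|R_{j+1}\|_*+\|R\|_*\|F_{j+1}\|_*.
	\end{equation}
	By \eqref{eq:F} and \eqref{eq:R}, the numbers $s_j:=\|F_j\|_*+\|R_j\|_*$ satisfy $s_j\leq(1+2\delta)s_{j+1}+|\sigma_{j+1}|\delta$. As $K\delta\leq1$, we get $s_j=O(\kappa'\delta)$. Inserting this bound for $\|F_{j+1}\|_*$ in \eqref{eq:R} gives $\|R_j\|_*=O(\kappa'\|R\|_*)$. The right side of \eqref{eq:R} is thus $O(\kappa'\delta\|R\|_*)$, and summation over $j$ proves the estimate for the radius.

	Without the terms $\Theta_j$, the recursion \eqref{eq:F} is the Horner scheme for a real matrix. Therefore
	\[
		\|F_0-T_K(-\alpha I+\alpha X)\|_*\leq e\sum_j\|\Theta_j\|_*=O(K\kappa'\|R\|_*^2).
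	\]
	Taylor's formula at $-\alpha$ reads
	\[
		T_K(-\alpha I+\alpha X)=\sum_{i=1}^KT_{K-i}(-\alpha)\frac{(\alpha X)^i}{i!},\qquad
		T_{K-i}(-\alpha)=-\sum_{j=K-i+1}^K(-1)^j\tau_j.
	\]
	The term $i=1$ is $\alpha\tau_KX=\kappa X$. Since $\tau_{j-1}\leq4\tau_j$, we have $|T_{K-i}(-\alpha)|\leq4^i\tau_K$. The other terms thus have total norm $O(\tau_K\alpha^2\|X\|_*^2)=O(K\kappa\|X\|_*^2)$.
\end{proof}

\subsection{Scaling and squaring process}

We use the Poincar\'e--Miranda theorem \cite{Miranda1940}: a continuous map from a box of $\R^D$ to $\R^D$ has a zero if, for each $i$, its $i$th component is negative on the lower $i$th face and positive on the upper $i$th face. Real algebraic numbers are represented by an integer polynomial and an isolating interval.

\begin{theorem}\label{thm:exp}
	There are integers $n$ and $K$, and an algorithm that computes from $N$ an $n\times n$ interval matrix $[A]$ with real algebraic endpoints, such that:
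	\begin{itemize}
		\item[(a)] $\|[A]\|<K+2$, and $\|\exp(sA)\|\leq e^{-s}$ for all $A\in[A]$ and $s\geq0$;
		\item[(b)] if $N\notin\cZ$, then $[\mathcal{S}](2^L[A],L,K)\to\frac1n[-E,E]$ as $L\to\infty$;
		\item[(c)] if $N\in\cZ$, then $\|[\mathcal{S}](2^L[A],L,K)\|\geq\theta^{2^L}$ for some $\theta>1$ and all large $L$.
	\end{itemize}
	For these $n$ and $K$, the boundedness of the sequence $[\mathcal{S}](2^L[A],L,K)$ is therefore undecidable for algebraic $[A]$, even under the promise (a).
\end{theorem}
\begin{proof}
	Let $K$ be odd and large. All largeness conditions below depend on $n_0$ only, and they can be met because $\kappa$ decreases exponentially by \eqref{eq:kappa}. Put $\rho_0:=\rho(\alpha,K)\leq\kappa$, and let $n$ be the largest multiple of $n_0$ with $n\rho_0<1$. Then $n\rho_0\geq1-n_0\kappa$ and $n\geq8$.

	Fix $N$, and regard $Y:=Y(y_N,t)$ as an $n\times n$ matrix. The midpoint and the radius of $[M_{N,t}]$ are $-Y/(2n)$ and $(E+Y/2)/n$. For $0<t\leq\kappa^{3/2}$ and for matrices $\Delta,\Delta'$ with entries in $[-\frac18,\frac18]$, define
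	\[
		X:=\frac{-Y/2+t\Delta}{n\kappa},\qquad R:=\frac{3tE+Y/2+t\Delta'}{n\kappa'},
	\]
	and $[A]:=\alpha(-I+[X-R,X+R])$. Since $|Y|\leq2t$, we have $R>0$, $\|X\|_*\leq2t/\kappa$ and $\|R\|_*\leq5t/\kappa'$. So $\delta\leq7t/\kappa\leq7\sqrt\kappa\leq1/K$, and in particular
	\begin{equation}\label{eq:stable}
		\|[A]+\alpha I\|\leq1.
	\end{equation}
	Consider the following continuous functions of $(\Delta,\Delta',t)$:
	\begin{align*}
		\Psi_1&:=\bigl(n\,\imid[H_1]+Y/2\bigr)/t,\\
		\Psi_2&:=\bigl(n\,\rad[H_1]-3tE-Y/2\bigr)/t,\\
		\Psi_3&:=n\,\rho(\|[A]\|,K)+3t-1.
	\end{align*}
	By Lemma~\ref{lem:Horner}, all entries of $\Psi_1-\Delta$ and $\Psi_2-\Delta'$ are $O(Kt/\kappa)=O(K\sqrt\kappa)$, hence smaller than $\frac18$ in absolute value. This gives the sign conditions for $\Psi_1$ and $\Psi_2$.

	As $t\to0$, the function $\Psi_3$ tends to $n\rho_0-1<0$ uniformly in $\Delta,\Delta'$. So it is negative on the face $t=t_-$, for some $t_-\in(0,\kappa^{3/2})$. Now let $t=\kappa^{3/2}$. In a row that comes from the index $\mathsf b$, all entries of $Y$ equal $-t$, so the entries of $X$ lie between $\frac38\sqrt\kappa/n$ and $\frac58\sqrt\kappa/n$. The sum of this row of $|X-I|$ is at least $1+(\frac38-\frac1n)\sqrt\kappa$. Hence $\|[A]\|\geq\alpha(1+\sqrt\kappa/4)$. Since $\rho(x,K)/x$ increases with $x$,
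	\[
		n\,\rho(\|[A]\|,K)\geq(1-n_0\kappa)(1+\sqrt\kappa/4)>1,
	\]
	and $\Psi_3$ is positive on this face.

	By the Poincar\'e--Miranda theorem, $\Psi_1$, $\Psi_2$ and $\Psi_3$ have a common zero. At this zero, the enclosure \eqref{eq:Horner} has the midpoint $-Y/(2n)$ and the radius $(3tE+Y/2)/n+(1-3t)E/n$. That is,
	\begin{equation}\label{eq:realize}
		[\mathcal{H}]([A],K)=[M_{N,t}],\qquad 0<t\leq\tfrac12.
	\end{equation}
	The conditions \eqref{eq:stable} and \eqref{eq:realize} on $t$ and the endpoints of $[A]$ thus define a nonempty semialgebraic set with real algebraic coefficients. By Tarski's theorem \cite{Tarski1951}, this set contains a point with real algebraic coordinates. The algorithm finds one by enumeration.

	Since $2\leq\alpha<K/3$, the bound \eqref{eq:stable} gives $\|[A]\|<K+2$ and $\|\exp(sA)\|\leq e^{-(\alpha-1)s}\leq e^{-s}$. This is (a). Claims (b) and (c) follow from \eqref{eq:S}, \eqref{eq:realize} and Theorem~\ref{thm:squares}.
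\end{proof}


\section{Scope of the Results}\label{s:scope}

The obstruction lies exactly at the threshold of growth. To see this, let $\Gamma$ be the limit of the nonincreasing sequence $\|[M]\sq{k}\|^{2^{-k}}$. Assume $0\in[M]$, as in our instances, and put $R_k:=\rad[M]\sq{k}$. From $R_{k+1}\geq R_k^2$ and $|[M]\sq{k+j}|\leq(2R_k)^{2^j}$ we obtain
\[
	\spr R_k\leq\Gamma^{2^k}\leq2\spr R_k.
\]
So $\Gamma$ can be computed to any accuracy, and finitely many squarings settle the behavior of the sequence whenever $\Gamma\neq1$. Theorem~\ref{thm:squares} shows that no algorithm separates $\Gamma=1$ from $\Gamma>1$.

Several questions remain open. Convergence to the zero matrix is equivalent to $\Gamma<1$. It is semi-decidable, and we do not know whether it is decidable. The dimensions produced by the proofs are very large, and nothing is claimed for small dimensions or for rounded arithmetic. Finally, Theorem~\ref{thm:exp} uses algebraic endpoints, one large order $K$, and a step with $\|[A]\|$ proportional to $K$. We have not proved it for rational endpoints or for steps of small norm.


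\end{document}
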